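\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=14.5cm]{geometry}

\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\area}{area}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bT}{\mathbf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Convergence rate of the split, merge and flip chain\\ for Gibbsian T-tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

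\begin{document}
\maketitle

\begin{abstract}
Gibbsian T-tessellations of a convex polygon are simulated by a Markov chain whose moves are splits, merges and flips. The chain is known to converge, but no rate seems to be available. We show that it is geometrically ergodic whenever the split and flip Papangelou intensities are bounded.

For the completely random, angle and area models with fixed parameters, the growth of the relaxation time is then determined on dilated rectangles:
$\log\log\trel=\kappa d/2+O(\log d)$, where $d$ is the length of the diagonal and $\kappa>0$ is explicit. The upper bound holds for every convex polygon, with $d$ its diameter. A doubly exponential lower bound holds for every convex quadrilateral whose diagonals are longer than its sides, however the moves are proposed.

The last part concerns inference. Under the same boundedness condition, the pseudolikelihood contrast controls the total variation distance. However, for the completely random and angle models on such a quadrilateral with unequal diagonals, there are laws whose contrast with the model is doubly exponentially small, although their mean number of cells is smaller by an exponential factor.
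\end{abstract}

\section{Introduction}

The completely random T-tessellation (CRTT) of a convex polygon and its Gibbs variants were defined by Ki\^eu, Adamczyk-Chauvat, Monod and Stoica \cite{KAMS}. Kahn \cite{Kahn} proved that their normalizing constants are finite. These models are simulated by the Split, Merge and Flip (SMF) Markov chain of \cite{KAMS}. Both the assessment of the pseudolikelihood estimator by Ki\^eu and Adamczyk-Chauvat \cite{KA} and the Monte Carlo likelihood inference of \cite{AC} depend on that chain. Conditions for its convergence are given in \cite{KAMS}, but we know of no bound on the rate. In \cite{KA}, the burnin and the sampling period had to be chosen empirically.

For locally stable point processes, the birth and death chain is geometrically ergodic \cite{GM,Geyer}. The reason is that every point may die, whereas the total birth rate is bounded. Neither fact holds for T-tessellations. A segment on which another one ends cannot be merged, and each new segment creates room for further splits.

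The first result of this report is that the SMF chain is nevertheless geometrically ergodic when the split and flip Papangelou intensities are bounded (Theorem~\ref{th:geo}). The second one gives the growth of its relaxation time $\trel$ on large rectangles, for the three models simulated in \cite{KA} (Theorem~\ref{th:rate}). For the CRTT with parameter $\tau$ on a square of side $L$, it reads
\[
  \log\log\trel=\frac{\sqrt2\,\tau}{\pi}\,L+O(\log L).
\]
The third result (Theorem~\ref{th:wrong}) bears on a question left open in \cite[Section 2.6]{KA}, where a model fitted by pseudolikelihood produced more cells than the data. On suitable quadrilaterals, an exponentially large discrepancy of this kind is compatible with a doubly exponentially small contrast.

Several ideas are borrowed. Deleting an object of low degree and counting its reinsertions is the method used in \cite{SS} for counting triangulations and in \cite{ABP} for counting rectangulations. Bounding a spectral gap along paths is classical \cite{DS}. The large entropy of parallel segments joined by short rungs was noticed by Kahn \cite[Section 5]{Kahn} on a fixed grid of lines. Slow mixing caused by competing orientations is known for lattice triangulations and rectangular dissections when long edges are rewarded \cite{CMSS,CMR}. In the CRTT, they receive no reward. The link between pseudolikelihood and functional inequalities is developed in \cite{KHR}, and the behaviour of pseudolikelihood on metastable samples is studied in \cite{JLMV}.

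Section~\ref{sec:conv} states the results on the chain and proves geometric ergodicity. Section~\ref{sec:large} deals with large domains and wrong models. Two geometric estimates are proved in Appendices~\ref{app:sharp} and~\ref{app:ladder}.

\section{Convergence of the SMF chain}
\label{sec:conv}

\subsection{Gibbsian T-tessellations}

Let $D$ be a convex polygon with diameter at most $d$, where $d\ge1$. Let $\T$ be the space of its T-tessellations. By a segment of $T\in\T$ we mean an internal segment. Their number is $n=n(T)$, and $T$ has $n+1$ cells. The tessellation with no segment is denoted by $\varnothing$. A segment $\sigma$ \emph{blocks} the segments that end on it, and their number is $b(\sigma)$. Since a segment has two ends,
\begin{equation}\label{eq:degree}
  \sum_\sigma b(\sigma)\le 2n.
\end{equation}
There are three types of moves.
\begin{description}
\item[Split] A chord of a cell is added. The split is identified with this chord.
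\item[Merge] A segment with $b(\sigma)=0$ is deleted.
\item[Flip] A segment with $b(\sigma)\ge1$ loses a terminal edge. The segment blocked at the inner end of that edge is prolonged up to the next obstacle.
\end{description}
The sets of moves applicable to $T$ are denoted by $\mathbb S_T$, $\mathbb M_T$ and $\mathbb F_T$.

The invariant measure on lines is normalized as in \cite{KAMS}. If a line meets two fixed segments at $x$ and $x'$, with angles $\phi,\phi'\in(0,\pi)$, then
\begin{equation}\label{eq:lines}
  dl=\frac{\sin\phi}{\pi}\,dx\,d\phi=\frac{\sin\phi\,\sin\phi'}{\pi|x-x'|}\,dx\,dx'.
\end{equation}
The measure $ds$ on $\mathbb S_T$ is obtained by summing $dl$ over the cells. Let $u(T)$ be the sum of the cell perimeters and let $|s|$ be the length of a split. Crofton's formulae give
\begin{equation}\label{eq:crofton}
  \int_{\mathbb S_T}ds=\frac{u(T)}\pi\le d\,(n+1),\qquad
  \int_{\mathbb S_T}|s|\,ds=\area(D).
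\end{equation}
Thus the mass of the splits longer than a given length is bounded independently of $T$.

The reference measure is the unnormalized CRTT,
\[
  \int g\,d\mu=\sum_{n\ge0}\frac1{n!}\int\sum_{T\in\T(l_1,\dots,l_n)}g(T)\;dl_1\dots dl_n,
\]
where $\T(l_1,\dots,l_n)$ is the set of tessellations with one segment on each given line. Lines are always assumed to be in general position. By \cite[Corollaries 2 and 3]{KAMS}, for $\Phi\ge0$,
\begin{equation}\label{eq:reversal}
\begin{aligned}
  \int\sum_{m\in\mathbb M_T}\Phi(T,mT)\,\mu(dT)&=\int\!\!\int_{\mathbb S_T}\Phi(sT,T)\,ds\,\mu(dT),\\
  \int\sum_{f\in\mathbb F_T}\Phi(T,fT)\,\mu(dT)&=\int\sum_{f\in\mathbb F_T}\Phi(fT,T)\,\mu(dT).
\end{aligned}
\end{equation}
These identities can be iterated. A $\mu$-integral of a sum over sequences of merges and flips may therefore be computed from the end of the sequence, by integrating over the inverse splits and summing over the inverse flips. We call this \emph{reversal}.

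A Gibbs model is given by an unnormalized density $h\ge0$. We write $H=h\mu$ and $P=H/H(\T)$. Means are taken with respect to $P$ unless stated otherwise. The Papangelou intensity of a move $o$ is $\lambda(o,T)=h(oT)/h(T)$. The following condition is the analog of local stability.

\begin{condition}\label{cond}
We have $h(\varnothing)>0$, and there is $K\ge1$ such that $h(oT)\le Kh(T)$ for all $T$ and all $o\in\mathbb S_T\cup\mathbb F_T$.
\end{condition}

On any fixed domain, it holds for the CRTT and for the Arak--Clifford--Surgailis, area and angle models of \cite[Section 4]{KAMS}.

\subsection{Relaxation time: definition and main results}

We use the SMF chain of \cite[Example 5]{KAMS}. A type of move is drawn with fixed positive probabilities $p_{\rm s},p_{\rm m},p_{\rm f}$. A uniform move of that type is proposed and is accepted according to the Metropolis--Hastings--Green rule. If there is no such move, the chain stays put. The chain is reversible with respect to $P$. A given merge or flip is performed with probability
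\begin{equation}\label{eq:rates}
  c(m,T)=\min\Big\{\frac{p_{\rm m}}{|\mathbb M_T|},\frac{\pi p_{\rm s}\lambda(m,T)}{u(mT)}\Big\},\quad
  c(f,T)=\min\Big\{\frac{p_{\rm f}}{|\mathbb F_T|},\frac{p_{\rm f}\lambda(f,T)}{|\mathbb F_{fT}|}\Big\}.
\end{equation}

\begin{definition}
Let $\bT_0,\bT_1$ be consecutive states of a stationary Markov chain with law $P$. Its Dirichlet form and relaxation time are
\[
  \EE(g)=\tfrac12\mean\big(g(\bT_1)-g(\bT_0)\big)^2,\qquad
  \trel=\sup\big\{\var(g)/\EE(g): g\in L^2(P),\ \var(g)>0\big\}.
\]
\end{definition}

For a reversible chain with $\trel<\infty$, averages of square integrable statistics obey a central limit theorem \cite{KV}. The supremum of the asymptotic variance over statistics with unit variance is $2\trel-1$. Hence $\trel$ is the order of the sampling period needed for the worst statistic.

\begin{theorem}\label{th:geo}
Under Condition~\ref{cond}, the SMF chain satisfies $\trel\le\exp(e^{Cd})$, where $C$ depends only on $K,p_{\rm s},p_{\rm m},p_{\rm f}$. The chain is geometrically ergodic: its transition operator has norm less than $1$ on the centred functions of $L^2(P)$. In particular, when it starts from $\varnothing$, its law converges to $P$ geometrically in total variation.
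\end{theorem}

Now fix $D$ and consider the dilated domain $LD$, with the density
\begin{equation}\label{eq:model}
  h(T)=\tau^{n(T)}\,e^{-U_L(T)}\prod_v w(\phi(v)).
\end{equation}
The product runs over the $2n$ ends of segments, and $\phi(v)\in[0,\pi/2]$ is the acute angle at $v$. The number $\tau>0$ and the positive Lipschitz function $w$ on $[0,\pi/2]$ are fixed. The function $U_L$ is arbitrary subject to $\sup|U_L|\le L^{C_0}$ for a fixed $C_0$ and all large $L$. Define
\begin{equation}\label{eq:kappa}
  \kappa=\frac{2\tau}\pi\int_0^{\pi/2}w(\phi)^2\sin\phi\;d\phi.
\end{equation}

\begin{example}
The three models simulated in \cite{KA} have this form, with $\tau=e^{\theta_1}$. For the CRTT, $w=1$, $U_L=0$ and $\kappa=2\tau/\pi$. For the area model, $U_L$ is $\theta_2$ times the sum of the squared cell areas, so that $U_L=O(L^4)$, and $\kappa$ is unchanged. For the angle model, $U_L=0$, $w(\phi)=e^{-\theta_2(\pi/2-\phi)}$ and
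\[
  \kappa=\frac{2\tau}{\pi}\,\frac{2\theta_2+e^{-\pi\theta_2}}{1+4\theta_2^2}.
\]
\end{example}

\begin{definition}
A diagonal of $D$ is \emph{dominant} if it is the unique longest chord of each of the two closed polygons into which it cuts $D$.
\end{definition}

For instance, if both diagonals of a convex quadrilateral are longer than all its sides, then both are dominant.

\begin{theorem}\label{th:rate}
Consider the SMF chain for the model \eqref{eq:model} on $LD$. The following holds for some constant $C$ and all large $L$.
\begin{enumerate}
\item[(i)] For every convex polygon $D$, $\ \log\trel\le L^Ce^{\kappa\diam(D)L/2}$.
\item[(ii)] If $D$ has two dominant diagonals, with lengths $\alpha_1\le\alpha_2$, then
\[
  \log\trel\ge L^{-10}e^{\kappa\alpha_1L/2}.
\]
This bound holds for every Markov chain with invariant law $P$ that deletes or shortens at most $L^{-6}e^{\kappa\alpha_1L/2}$ segments per step, the others being kept or prolonged.
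\end{enumerate}
In particular, if $D$ is a rectangle, then $\log\log\trel=\frac12\kappa\diam(D)L+O(\log L)$.
\end{theorem}

In the rest of Section~\ref{sec:conv}, Condition~\ref{cond} is assumed and $C$ denotes constants depending only on $K,p_{\rm s},p_{\rm m},p_{\rm f}$.

\subsection{Erasing a blocking segment}

Let $\xi$ be an edge of a segment $\sigma$. Shorten $\sigma$ by flips, first at one end and then at the other, until only $\xi$ is left. Then merge $\xi$. This is the \emph{erasure of $\sigma$ about $\xi$}. A prolonged segment cannot end on $\sigma$ again, because two lines meet only once. Hence the erasure consists of $b(\sigma)$ flips and one merge. It prolongs the segments blocked by $\sigma$ and leaves the others unchanged.

By \eqref{eq:degree}, every $T\ne\varnothing$ has a segment with $b(\sigma)\le2$. Erasing such segments one after another shows that $h(T)\le K^{3n}h(\varnothing)$. Densities bounded exponentially in $n$ are $\mu$-integrable \cite[Theorem 2.2]{Kahn}, so $P$ is well defined.

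\begin{definition}
A \emph{path with pivot $\sigma$} is a sequence of moves ending with the merge of $\sigma$, in which each earlier move is either a flip shortening $\sigma$ or the merge of a segment blocked by $\sigma$.

A \emph{reduction} on $\G\subset\T$ assigns to each $T\in\G$ a non-empty set $\RR(T)$ of paths starting from $T$, with distinct pivots. Let $Rg(T)$ be the average of $g$ over the end points of these paths, and let $Rg=0$ outside $\G$. The reduction \emph{has factor $\gamma$} if
\[
  \int Rg\;dH\le\gamma\int g\;dH\qquad\text{for all }g\ge0.
\]
\end{definition}

All choices below are made by fixed measurable rules. When reductions on disjoint sets are put together, their factors add up. Suppose that a reduction has factor $1/2$ and that, starting from any point of $B$, it can always be applied $j$ times in a row and then leads into $A$. Then $I_B\le R^jI_A$, and therefore
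\begin{equation}\label{eq:iterate}
  H(B)\le2^{-j}H(A).
\end{equation}

\begin{lemma}\label{lem:erase}
Suppose that each $\RR(T)$ consists of at least $n(T)/\Lambda$ erasures of segments with $b(\sigma)\le M$. Suppose also that, for each $T'$, the last edges $\xi$ of the erasures ending at $T'$ lie in a subset of $\mathbb S_{T'}$ with mass at most $\epsilon\,(n(T')+1)$. Then the reduction has factor $\Lambda\epsilon(4K)^{M+1}$.
\end{lemma}

\begin{proof}
A reversed erasure is a split of $T'$ followed by at most $M$ flips prolonging the new segment. Such a flip is determined by the end which is prolonged and by the side of the segment on which an edge is removed. So a given split has at most $4^{M+1}$ continuations. For each of them, $h(T)\le K^{M+1}h(T')$ and $n(T)=n(T')+1$. The result follows by reversal.
\end{proof}

\subsection{Geometric ergodicity}

\begin{proposition}\label{prop:gap}
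Let $n_0\ge d+2$ be an integer. Suppose that there is a reduction on $\{n\ge n_0\}$ with factor $1/2$, whose paths have at most $n_0$ moves, and such that $|\RR(T)|\ge n(T)/n_0$. Then, for all $g\in L^2(P)$,
\begin{equation}\label{eq:hardy}
  \mean\big(g-g(\varnothing)\big)^2\le n_0^{Cn_0}\,\EE(g).
\end{equation}
In particular $\trel\le n_0^{Cn_0}$.
\end{proposition}

\begin{proof}
We may assume $g(\varnothing)=0$. Norms are taken in $L^2(P)$. Let $R_1$ be the given reduction. On $\{1\le n<n_0\}$, let $R_2$ erase one segment with $b(\sigma)\le2$. By Lemma~\ref{lem:erase} and \eqref{eq:crofton}, $R_2$ has factor $n_0d(4K)^3$. Jensen's inequality gives $\|R_1\|\le2^{-1/2}$ and $\|R_2\|\le n_0^C$.

Put $R=R_1+R_2$. Every path decreases $n$. Hence $R_2R_1=0$, $R_2^{n_0}=0$, and $R^jg(T)=0$ for $j>n(T)$. It follows that
\[
  g=\sum_{j\ge0}R^j(g-Rg)=\sum_{i\ge0}R_1^i\sum_{j<n_0}R_2^j(g-Rg),
\]
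so that $\|g\|\le n_0^{Cn_0}\|g-Rg\|$.

Write a path as $T=T_0,T_1,\dots$ We have $1/|\RR(T)|\le n_0/n(T_i)$ and $h(T)\le K^ih(T_i)$. By the Cauchy--Schwarz inequality,
\[
  \int(g-Rg)^2\,dH\le n_0^2\int\sum_{\RR(T)}\sum_i
  K^i\,\frac{h(T_i)}{n(T_i)}\,\big(g(T_{i+1})-g(T_i)\big)^2\,\mu(dT).
\]
For each $i$, apply reversal to the first $i$ moves. Given $T_i$ and the next move, there are at most three possible pivots: the segment being shortened or merged, and those on which it ends. Given the pivot, each reversed move is one of at most four flips, or a split ending on the pivot. These splits have mass at most $4d/\pi\le2d$. Finally $T_0$ and the pivot determine the whole path. With $\nabla_og=g(oT)-g(T)$, this yields
\[
  \|g-Rg\|^2\le3n_0^2\sum_{i<n_0}\big(K(4+2d)\big)^i\;
  \mean\sum_{o\in\mathbb M_{\bT}\cup\mathbb F_{\bT}}\frac{(\nabla_og)^2}{n}.
\]
On the other hand, by reversibility,
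\begin{equation}\label{eq:form}
  \EE(g)=\mean\Big[\sum_{m}c(m,\bT)(\nabla_mg)^2+\frac12\sum_fc(f,\bT)(\nabla_fg)^2\Big].
\end{equation}
In \eqref{eq:rates} we have $|\mathbb M_T|\le n$, $|\mathbb F_T|,|\mathbb F_{fT}|\le2n$, $u(mT)\le\pi dn$ and $\lambda\ge1/K$. So all the coefficients in \eqref{eq:form} are at least $1/(Cdn)$, and \eqref{eq:hardy} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:geo}]
Let $\epsilon=(4K)^{-5}/8$ and $n_0=\lceil e^{Cd}\rceil$ with $C$ large. Consider $T$ with $n\ge n_0$.

If $u(T)\le\epsilon n$, use one erasure for each segment with $b(\sigma)\le4$. By \eqref{eq:degree} there are at least $n/2$ of them. The end point $T'$ satisfies $u(T')/\pi\le(\epsilon n+8d)/\pi\le\epsilon n$. By Lemma~\ref{lem:erase}, the factor is $2\epsilon(4K)^5=1/4$.

If $u(T)>\epsilon n$, the segments have total length at least $\epsilon n/3$. So at least $\epsilon n/(6d)$ of them have length at least $\epsilon/6$. Put $M=\lceil24d/\epsilon\rceil$. By \eqref{eq:degree}, at least $\epsilon n/(12d)$ of these also satisfy $b(\sigma)\le M$. Each of them has an edge of length at least $\delta=\epsilon/(6M+6)$, and we erase it about that edge. By \eqref{eq:crofton}, the splits of length at least $\delta$ have mass at most $d^2/\delta$. Lemma~\ref{lem:erase} gives the factor
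\[
  \frac{12d}{\epsilon}\,\frac{d^2}{\delta n_0}\,(4K)^{M+1}\le\frac14.
\]
Proposition~\ref{prop:gap} now gives the bound on $\trel$.

It remains to keep the spectrum of the transition operator $\Pi$ away from $-1$. The quantity $\langle g,g+\Pi g\rangle=\frac12\mean(g(\bT_0)+g(\bT_1))^2$ is at least $\EE(|g|)$. It is also at least $2p_{\rm m}P(\varnothing)g(\varnothing)^2$, because no merge is possible at $\varnothing$. Since $P(\varnothing)>0$, inequality \eqref{eq:hardy} applied to $|g|$ bounds $\|g\|^2$ by a multiple of $\langle g,g+\Pi g\rangle$. Hence $\Pi$ has norm less than $1$ on centred functions. The last assertion follows because the Dirac mass at $\varnothing$ has a bounded density with respect to $P$.
\end{proof}

\section{Large domains}
\label{sec:large}

From now on we consider the model \eqref{eq:model} on $LD$, with $L$ large. Positive constants $c,C$ may depend on all fixed data, but not on $L$. Unless stated otherwise $U_L=0$, so that Condition~\ref{cond} holds with $K$ independent of $L$.

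A segment on one of $n$ given lines chooses its ends among at most $n+1$ points. Therefore, for $1\le x\le e^{O(L)}$,
\begin{equation}\label{eq:crude}
  H(n\le x)\le\sum_{j\le x}(CL)^j(j+1)^{2j}\le e^{CLx}.
\end{equation}

\subsection{A sharp reduction}

The reduction used above does not give the right exponent. The following one does. It is constructed in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
For every $\alpha>0$ there is $C$ such that the following holds for large $L$. Let $\G$ be a set of tessellations with $n\ge L^Ce^{\kappa\alpha L/2}$. In each $T\in\G$, let at most $n/L^2$ segments be declared \emph{protected}, including all those longer than $\alpha L$. Then there is a reduction on $\G$ with factor $1/2$ such that $|\RR(T)|\ge n/(CL)$, each path has at most $CL$ moves, and no path shortens or deletes a protected segment.
\end{proposition}

\subsection{Traps along dominant diagonals}

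Two line segments are said to \emph{cross} if they meet transversally at a point interior to both. Let $\Delta=[a,a']$ be a dominant diagonal of $D$, with length $\alpha$. No point of $D$ is farther than $\alpha$ from $a$ or from $a'$. So the sides of $D$ at $a$ and $a'$ make strictly acute angles with $\Delta$. Hence there is $\eta_0>0$ such that
\[
  |x-x'|\le\alpha-c\,(|x-a|+|x'-a'|)
\]
whenever $x,x'\in D$ are within $\eta_0$ of $a,a'$. Let $\NN$ be the set of such line segments $[x,x']$ which are longer than $\alpha-\eta$. As $\eta\to0$, the set $\NN$ shrinks to $\Delta$. For $\eta>0$ small enough:
\begin{equation}\label{eq:star}
\parbox{0.85\textwidth}{a line segment in $D$ belongs to $\NN$ as soon as it is longer than $\alpha-\eta$ and there is an element of $\NN$ which it does not cross.}
\end{equation}
Indeed, otherwise counterexamples would accumulate, as $\eta\to0$, at a line segment of length at least $\alpha$ which does not cross $\Delta$. That segment lies on one side of $\Delta$, so it equals $\Delta$ by dominance. Some counterexamples would then belong to $\NN$, a contradiction.

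Fix such an $\eta<\alpha$. Call a segment of $T$ \emph{diagonal} if it belongs to $L\NN$. Put $k=e^{\kappa\alpha L/2}$ and
\begin{align*}
  A&=\{T: T\text{ has a diagonal segment}\},\\
  B&=\{T\in A: T\text{ has at most $k/L^6$ diagonal segments}\}.
\end{align*}
By \eqref{eq:star}, a diagonal segment remains diagonal when it is prolonged. Moreover, in $T\in A$, all segments longer than $(\alpha-\eta)L$ are diagonal, and none is longer than $\alpha L$.

\begin{proposition}\label{prop:trap}
We have $H(A)\ge e^{k/L}$, $\ P(B\mid A)\le e^{-k/L^9}$ and $\ \mean(n^2\mid A)\le L^Ck^2$.
\end{proposition}

\begin{proof}
The first bound is proved in Appendix~\ref{app:ladder}. Together with \eqref{eq:crude}, it gives
\begin{equation}\label{eq:few}
  H(n\le k/L^3)\le e^{-k/(2L)}H(A).
\end{equation}
Let $\G$ be the set of $T\in A$ with $n\ge k/(2L^3)$ and with at most $n/L^2$ diagonal segments. Apply Proposition~\ref{prop:sharp} with $\alpha-\eta$ in place of $\alpha$, protecting the diagonal segments. Each path stays in $A$. It changes both $n$ and the number of diagonal segments by at most $CL$. Starting from $B\cap\{n>k/L^3\}$, the reduction can thus be applied $j=\lfloor k/L^8\rfloor$ times without leaving $\G$. By \eqref{eq:iterate},
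\[
  H(B\cap\{n>k/L^3\})\le2^{-j}H(A).
\]
With \eqref{eq:few}, this proves the second bound.

Next apply Proposition~\ref{prop:sharp} with $\alpha$ on $A\cap\{n\ge L^Ck\}$, protecting one diagonal segment. By \eqref{eq:iterate}, $P(n\ge L^Ck+CLj\mid A)\le2^{-j}$ for all $j\ge0$. This gives the third bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
First let $U_L=0$. Statement (i) follows from Proposition~\ref{prop:sharp}, with $\alpha=\diam(D)$ and no protected segment, and from Proposition~\ref{prop:gap}.

For (ii), note that the two dominant diagonals cross, since otherwise each would be shorter than the other. For small $\eta$, the corresponding sets $A_1$ and $A_2$ are therefore disjoint. One of them, say $A$, has probability at most $1/2$. The chain can leave $A$ only from the corresponding set $B$. By stationarity,
\[
  \EE(I_A)=\Pr(\bT_0\in A,\ \bT_1\notin A)\le P(B),
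\]
whereas $\var(I_A)\ge P(A)/2$. Hence $\trel\ge1/(2P(B\mid A))\ge\frac12e^{k/L^9}$, where $k\ge e^{\kappa\alpha_1L/2}$.

A general $U_L$ is handled by the perturbation argument of \cite{HS}. By \eqref{eq:rates} and \eqref{eq:form}, $H(\T)\EE(g)$ is monotone and homogeneous of degree one in $h$. So is $H(\T)\var(g)=\inf_y\int(g-y)^2dH$. Thus $U_L$ changes the relaxation time of the SMF chain by a factor at most $\exp(2L^{C_0})$. It changes $P(B\mid A)$ by at most the same factor. This factor is absorbed in the stated bounds.
\end{proof}

\subsection{Fitting a wrong model}

Let the data have law $Q=qP$, with $q>0$, and let $P$ be the candidate model. The pseudolikelihood contrast of \cite[Section 2.2]{KA} is the sum of two extended Kullback--Leibler divergences, one for splits and one for flips. Each compares a Campbell measure of $Q$ with the measure obtained by substituting the Papangelou intensity of $P$. The intensities of $Q$ are $\lambda(o,T)q(oT)/q(T)$. By \eqref{eq:reversal}, the contrast is therefore
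\[
  \KK(Q,P)=\mean\sum_{o\in\mathbb M_{\bT}\cup\mathbb F_{\bT}}\psi\big(q(\bT),q(o\bT)\big),
  \qquad\psi(x,y)=x\log\frac xy-x+y.
\]
It is shown in \cite{KA} that the contrast vanishes only if $Q=P$. The next result says how stable this property is. We write $\|Q-P\|=\sup_A|Q(A)-P(A)|$.

\begin{theorem}\label{th:wrong}
\begin{enumerate}
\item[(i)] For every model satisfying Condition~\ref{cond} and every $Q$ as above, $\|Q-P\|^2\le\trel\,\KK(Q,P)$.
\item[(ii)] Let $P$ be the model \eqref{eq:model} with $U_L=0$, and let $D$ have two dominant diagonals with lengths $\alpha_1\le\alpha_2$. For large $L$ there is a law $Q$, with a bounded positive density with respect to $P$, such that
\[
  \|Q-P\|\ge\tfrac13,\qquad\KK(Q,P)\le\exp\big(-L^{-10}e^{\kappa\alpha_1L/2}\big).
\]
If $\alpha_1<\alpha_2$, then moreover $\mean_Pn\ge L^{-C}e^{\kappa(\alpha_2-\alpha_1)L/2}\,\mean_Qn$.
\end{enumerate}
\end{theorem}

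\begin{proof}
We have $\psi(x,y)\ge(\sqrt x-\sqrt y)^2$, and the coefficients in \eqref{eq:form} are at most $1$. So $\KK(Q,P)\ge\EE(\sqrt q)$. Statement (i) follows from the standard inequality $\|Q-P\|^2\le1-(\mean\sqrt q)^2=\var(\sqrt q)$.

For (ii), Proposition~\ref{prop:sharp} with $\alpha=\diam(D)$ and \eqref{eq:iterate} give $P(n\ge e^{CL}+CLj)\le2^{-j}$. With \eqref{eq:crude}, this shows that $\mean n\le e^{CL}$ and $\log H(\T)\le e^{CL}$.

Put $k_i=e^{\kappa\alpha_iL/2}$. If $\alpha_1=\alpha_2$, number the diagonals so that $P(A_1)\le1/2$. If $\alpha_1<\alpha_2$, this holds for large $L$. Indeed $P(n\le k_2/L^3)\to0$ by \eqref{eq:few}, while $P(n>k_2/L^3\mid A_1)\to0$ by Proposition~\ref{prop:trap}. Let $\epsilon=e^{-L^2}$ and
\[
  Q=(1-\epsilon)P(\,\cdot\mid A_1)+\epsilon P.
\]
Then $\|Q-P\|\ge1/3$ and $\mean_Qn\le L^Ck_1$, whereas $\mean_Pn\ge k_2/(2L^3)$.

Only the moves between $A_1$ and its complement contribute to $\KK$. Since $\epsilon\le q\le1/P(A_1)\le H(\T)$, each contributes at most $e^{CL}/P(A_1)$. Such a merge starts in $B_1$, and such a flip starts or ends in $B_1$. By \eqref{eq:reversal} and Condition~\ref{cond}, their mean number is at most $C\mean(nI_{B_1})$. Therefore
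\[
  \KK(Q,P)\le e^{CL}\big(\mean(n^2\mid A_1)\,P(B_1\mid A_1)\big)^{1/2},
\]
and Proposition~\ref{prop:trap} concludes the proof.
\end{proof}

\section{Conclusion}

On a fixed domain, and with bounded intensities, the SMF chain has the same qualitative guarantees as the birth and death chain. On large rectangles the analogy fails for the three models of \cite{KA}. Long segments accumulate near one diagonal, and the stationary chain needs a doubly exponential time to leave that state. Changing the way splits, merges and flips are proposed does not help. The pseudolikelihood contrast is built on the same moves, and it hardly distinguishes the trapped law from the model.

The bounds are asymptotic, so they do not decide whether the small domains simulated in \cite{KA} were at equilibrium. Neither does Theorem~\ref{th:wrong} identify the cause of the discrepancy in the particular data set studied there. The lower bound concerns the relaxation time, and the burnin needed from the empty tessellation remains to be determined. Other open cases are the exact rate on triangles and on quadrilaterals with unequal diagonals, and the rate for models that penalize the total length of the segments.

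\appendix

\section{Construction of the sharp reduction}
\label{app:sharp}

We prove Proposition~\ref{prop:sharp}. Unless simple erasures already suffice, almost all segments turn out to be short rungs between nearly parallel segments. A long segment can then be removed together with the rungs on one of its sides.

Put $\rho=e^{-\kappa\alpha L/8}$, so that $n\ge\rho^{-4}$ on $\G$. Put $M=\lfloor c_0L\rfloor$, with $c_0>0$ so small that $(4K)^M\le\rho^{-1/2}$.

Call a split \emph{bad} if it is longer than $\rho^2$, or if one of its ends is within $\rho$ of an end of the edge on which it lies. A tessellation cuts each line into consecutive splits. Call a split \emph{suspect} if it is bad or if one of its neighbours on its line is bad. By \eqref{eq:lines} and \eqref{eq:crofton}, in a tessellation with $n\ge\rho^{-4}/2$ the suspect splits have mass at most
\begin{equation}\label{eq:suspect}
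  3\big(\rho^{-2}\area(LD)+C\rho n\big)\le C\rho n.
\end{equation}

If a split is not bad, the two edges on which it ends make an angle at most $2\rho$. Indeed, one end is the midpoint of a piece of edge of length $2\rho$. By convexity of the cell, this piece lies on one side of the line supporting the other edge, and its midpoint is within $\rho^2$ of that line. So the sine of the angle is at most $\rho$.

Call an erasure suspect if its last edge is a suspect split of its end point. We divide $\G$ into three parts and obtain the factor $1/8$ on each.

\paragraph{Case 1.} Suppose that at least $n/M$ unprotected segments with $b(\sigma)\le M$ have a suspect erasure. Use one such erasure for each of them. By Lemma~\ref{lem:erase} and \eqref{eq:suspect}, the factor is $CM\rho^{1/2}\le1/8$.

\paragraph{Rungs.} Suppose from now on that $T$ is not in Case 1. Call a segment \emph{exceptional} if it is protected, if $b(\sigma)>M$, or if it has a suspect erasure. By \eqref{eq:degree}, at most $4n/M$ segments are exceptional. Any other segment has all its edges of length at most $\rho^2$, so its length is at most $(M+1)\rho^2<\rho$.

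A non-exceptional segment $\sigma$ blocks only exceptional ones. Indeed, if $\sigma'$ ends on $\sigma$, erase $\sigma'$ about its edge touching $\sigma$. This does not alter $\sigma$, which is shorter than $\rho$, so the erasure is suspect. Hence at most $8n/M$ non-exceptional segments are blocking.

Call \emph{rung} a segment which is neither exceptional nor blocking. All but at most $12n/M$ segments are rungs. A rung $r$ is a non-suspect split of the tessellation $T\setminus r$ obtained by merging it.

\paragraph{Case 2.} Suppose that $u(T)\le\epsilon n$, where $\epsilon=1/(64K)$. Use the merges of the rungs. There are at least $n/2$ of them, and a merge decreases $u$. Lemma~\ref{lem:erase} gives the factor $8K\epsilon=1/8$.

\paragraph{Case 3: choice of the paths.} Suppose that $u(T)>\epsilon n$. The segments have total length at least $\epsilon n/3$. Those shorter than $3$ account for at most $\rho n+12n/M$. So at least $cn/L$ segments have length at least $3$. Discard those which are protected, those with $b(\sigma)>C_1L$, and those which block more than $C_1$ segments other than rungs. The number discarded is at most
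\[
  \frac n{L^2}+\frac{2n}{C_1L}+\frac{24n}{C_1M}.
\]
For a large constant integer $C_1$, at least $cn/L$ segments remain. Call them \emph{candidates}.

Each candidate spans the full width of a horizontal or vertical strip bounded by two consecutive integer coordinates. Assign one such strip to it. There are $O(L)$ strips. Relative to a strip, define the distance between two lines as the sum of the distances between their traces on the two borders. The candidates of a strip do not cross, so they meet both borders in the same order. Hence the distances between consecutive candidates add up to at most $CL^2$ over all strips. It follows that at least half of the candidates are within distance $CL^3/n$ of another candidate of their strip. These candidates are the pivots.

Orient all lines by a fixed rule. The path with pivot $\sigma$ first merges the rungs that end on $\sigma$ from the left, in their order along $\sigma$. It then erases $\sigma$ about the edge meeting the midline of its strip. Let $T'$ be the end point and put $n'=n(T')$. The path has at most $C_1L+1$ moves, so $n/2\le n'\le n$.

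\paragraph{Case 3: ratio of densities.} Let $r$ be a rung ending on $\sigma$ from the right, at a point $v$. We claim that prolonging $r$ changes the angle at that end by at most $2\rho$.

Let $r^+$ be the split of $T\setminus r$ which follows $r$ beyond $v$. It is not bad. So it has length at most $\rho^2$, and it ends on a segment or side of the domain $\sigma'$ making an angle at most $2\rho$ with $\sigma$. Also $\sigma'$ is longer than $\rho$, so it is not a rung and has not been merged. Thus $r$ is prolonged within $r^+$. It stops either on $\sigma'$ or on an edge added by an earlier flip. Such an edge starts from another vertex on $\sigma$, at distance at least $\rho$ from $v$, and it passes within $\rho^2$ of $v$. So it too makes an angle at most $2\rho$ with $\sigma$. This proves the claim.

Since $w$ is positive and Lipschitz, the rungs on the right contribute at most $(1+C\rho)^{C_1L}\le2$ to $h(T)/h(T')$. The pivot and the at most $C_1$ other prolonged segments contribute a bounded factor. The two end angles of a merged rung differ by at most $2\rho$. Hence, if the merged rungs make acute angles $\phi_1,\dots,\phi_j$ with $\sigma$,
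\begin{equation}\label{eq:ratio}
  \frac{h(T)}{h(T')}\le C\prod_{i=1}^j(1+C\rho)\,\tau w(\phi_i)^2.
\end{equation}

\paragraph{Case 3: reversal.} Fix $T'$. A reversed path has three stages.
\begin{itemize}
\item It starts with a split. For one of the $O(L)$ strips, this split meets the midline and its line is within $CL^3/n'$ of one of the $n'$ lines of $T'$. Given the strip, the split is determined by its line. By \eqref{eq:lines}, these splits have mass at most $CL\,n'(L^3/n')^2=CL^7/n'$.
\item At most $C_1L$ flips then prolong the new segment, first at one end and then at the other. All but at most $C_1$ of them remove an edge on its left. There are at most $(C_1L+1)^{C_1+2}$ such sequences. They restore $\sigma$, whose length is at most $\alpha L$ because it is unprotected.
\item Finally $j\ge0$ splits ending on the left of $\sigma$ are added, in an order fixed by their positions along $\sigma$. Each is determined by its line. By \eqref{eq:lines}, \eqref{eq:kappa} and \eqref{eq:ratio}, integrating $h(T)/h(T')$ over this stage gives at most
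\[
  C\sum_{j\ge0}\frac{\big((1+C\rho)\kappa\alpha L\big)^j}{j!}\le Ce^{\kappa\alpha L}.
\]
\end{itemize}
Each path is chosen with probability at most $CL/n'$. So the factor is at most the supremum of $L^{C_2}e^{\kappa\alpha L}/n'^2$ over the possible end points, for a constant $C_2$. This is at most $1/8$ if $n\ge L^{C_2}e^{\kappa\alpha L/2}$ on $\G$.

In all three cases there are at least $n/(CL)$ paths, each with at most $CL$ moves, and only unprotected segments are shortened or deleted. This proves Proposition~\ref{prop:sharp}. \qed

\section{The mass of a stack of ladders}
\label{app:ladder}

We prove the bound $H(A)\ge e^{k/L}$ of Proposition~\ref{prop:trap}. Let $N=\lceil k/L\rceil$. On one side of $L\Delta$, consider the two sides of $LD$ issuing from its ends. Cut the initial unit length of each into $N$ equal intervals, numbered from the corner. For each $i$, draw a chord joining the two intervals numbered $i$. These chords are disjoint, and they are diagonal segments for large $L$. By \eqref{eq:lines}, the choice of each chord has weight at least $c/(LN^2)$.

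Two consecutive chords bound a quadrilateral of width at most $2/N$, and they make an angle at most $C/N$. Consider the lines meeting the first chord at distance at least $1$ from its ends, with an acute angle at least $1/L$. Each defines a split of the quadrilateral, of length at most $CL/N$, which ends on the second chord. Give it the weight $\tau w(\phi)w(\phi')\,dl$, where $\phi$ and $\phi'$ are its acute end angles. By \eqref{eq:lines} and \eqref{eq:kappa}, the total weight $W$ of these splits satisfies
\[
  W\ge(\alpha L-4)(\kappa-C/L)\ge\kappa\alpha L-C.
\]

Two such splits are disjoint if their ends on the first chord are at least $L^{-3}$ apart. In a Poisson process of splits with the above intensity, the mean number of closer pairs is $O(L^{-2})$. So the finite families of disjoint splits have total weight at least $e^W/2\ge ce^{\kappa\alpha L}=ck^2$.

The $N-1$ quadrilaterals can be filled independently, and the resulting tessellations belong to $A$. Therefore, for large $L$,
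\[
  H(A)\ge\Big(\frac c{LN^2}\Big)^N(ck^2)^{N-1}\ge k^{-2}(c'L)^N\ge e^N\ge e^{k/L}.\qquad\qed
\]

\end{document}
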